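\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\bm{E}}
\newcommand{\PP}{\bm{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{Minimax Error Exponents for Ancestral Inference\\ in Branching Processes in Random Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the mean number of ancestors of a branching process in random environments from $J$ replicates observed from generation $\tau$ onward. When $\tau/\log J\to0$, the moment estimator of Jiang and Vidyashankar, applied to a window of fixed length, has error of order $r^{*\tau}/\sqrt J$. Here $r^{*2}=\E[m^2]/(\E[m])^2>1$, and $m$ is the conditional offspring mean. We determine how far this rate can be improved. We assume that the ancestors have a bounded $q^{\text{th}}$ moment for some $q>2$, and that the number of children is never zero, has all moments, and takes each of the values one and two with positive probability in every environment. The minimax error is then at least $\rho^{\tau+o(\tau)}/\sqrt J$, where $\rho\ge (r^*)^{1/(q-1)}$. The power $1/(q-1)$ is best possible: for a family of environments with $r^*\to\infty$, a contour integral estimator replaces $r^*$ by $2(r^*)^{1/(q-1)}$. For other environments, including a Beta-Binomial model of the polymerase chain reaction with $q\le16$, we prove that $\rho=r^*$. When the law of the environment is known and $\tau^{-1}\log J$ tends to any $\alpha\in(0,\infty)$, we also find the exact minimax error exponent. It is the value at $s=1$ of the largest subharmonic function below an explicit obstacle built from $\E[m^s]$.
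\end{abstract}

\section{Introduction}
\label{sec-intro}

In a quantitative polymerase chain reaction (PCR), and in the first weeks of an epidemic, a population becomes measurable only after many rounds of growth. Ancestral inference asks for its mean initial size. If the growth rate varies randomly from round to round, a natural model is the branching process in random environments (BPRE). \cite{JV25} showed that the error of the moment estimator in this model grows exponentially with the number of generations, at a rate set by the coefficient of variation of the environment. This paper determines how much of that loss is due to the estimator and how much is unavoidable.

\vspace{0.1in}
\noindent{\bf Probability model:} The ancestor counts $Z_{0,1},\dots,Z_{0,J}$ are i.i.d. with law $\mu$ on $\{1,2,\dots\}$ and mean $m_A$. The environments $\zeta_{n,j}$ are i.i.d. and independent of the ancestors. Given the environments and the ancestors, the variables $\xi_{n,j,k}$ are independent with laws $p(\cdot|\zeta_{n,j})$, and
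\[
Z_{n+1,j}=\sum_{k=1}^{Z_{n,j}}\xi_{n,j,k}.
\]
For a generic pair $(\zeta,\xi)$ write $p_k=p(k|\zeta)$, $f(z)=\sum_kp_kz^k$ and $m=f'(1)$. As in \cite{JV25}, put $m^*=\E[m]$, $\sigma^{2*}=\bm{Var}[m]$ and $r^{*2}=\E[m^2]/m^{*2}$. The following conditions are in force in every statement of the paper.

\begin{enumerate}[label=\textbf{(A\arabic*)}, ref=\textbf{(A\arabic*)}]
\item With probability one, $p_0=0$ and $p_1p_2>0$. \label{A1}
\item $\E[\xi^d]<\infty$ for every $d\ge1$. \label{A2}
\item $\sigma^{2*}>0$, or equivalently $r^*>1$. \label{A3}
\end{enumerate}

\noindent
The Beta-Binomial and Poisson-Gamma models of \cite{JV25} satisfy all three. Fix $q>2$ and $M>1$, and let $\M$ be the set of ancestor laws with $\sum_kk^q\mu(k)\le M$. The data are $\{Z_{n,j}:n\ge\tau,\ j\le J\}$, and the minimax error is
\[
\Risk(\tau,J)=\inf_{\hat m_A}\ \sup_{\mu\in\M}\ \big(\E_\mu[(\hat m_A-m_A)^2]\big)^{1/2}.
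\]
The estimators in this infimum may use the law of the environment and all generations from $\tau$ onward. Our lower bounds therefore also hold when that law is unknown or the window is finite. Limits are taken as $\tau\to\infty$, with $J=J_\tau$.

\subsection{Earlier work}

\cite{HV11} obtained the rate $J^{-1/2}$ for Galton-Watson models of PCR, and \cite{VL19} treated the BPRE with a fixed number of generations. \cite{JV25} let the number of generations diverge. For a window of fixed length, $q>4$ and $\tau/\log J\to0$, their estimator is asymptotically normal on the scale $r^{*\tau}/\sqrt J$. More recently, \cite{JV26} found the limit laws of the same average, with $m^*$ known, when $\tau^{-1}\log J\to\alpha$. With $\Lambda(y)=\log\E[m^y]$, the average tends to zero instead of $m_A$ if $\alpha<\Lambda'(1)-\Lambda(1)$, and it is asymptotically Gaussian if $\alpha>2\Lambda'(2)-\Lambda(2)$. These results concern particular averages, and do not say whether another estimator does better.

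For linear functionals, \cite{DL91} and \cite{PW19} showed that Le Cam's two-point method gives the minimax rate under general conditions. It then remains to find the hardest pair of distributions. Complex analysis has been used for such extremal problems in population recovery (see \cite{MS13}; \cite{PSW17}), and we follow that approach in spirit. In our setting the transition matrix is not explicit, and it is raised to a diverging power.

\subsection{Our contributions}

Theorem \ref{thm-exp} gives the exact exponent of $\Risk(\tau,J)$ for every $\alpha\in(0,\infty)$. The exponent is always negative, even where the average is inconsistent. Letting $\alpha\to\infty$ produces a constant $\rho$, and Theorem \ref{thm-lower} shows that $\Risk(\tau,J)\ge\rho^{\tau+o(\tau)}/\sqrt J$ whenever $\tau/\log J\to0$. It also shows that
\[
(r^*)^{1/(q-1)}\le\rho\le r^*.
\]
Thus an exponential loss occurs in every environment satisfying \ref{A1}-\ref{A3}. When $q$ is close to $4$, the most one can gain is to replace $r^*$ by about its cube root. Theorem \ref{thm-equal} gives two classes of environments in which $\rho=r^*$. Theorem \ref{thm-example} gives an explicit estimator, and environments with arbitrarily large $r^*$, for which the lower end is reached up to a factor $2$.

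Section \ref{sec-mr} states these results. Section \ref{sec-bounds} develops estimates for the transition matrix, and Section \ref{sec-pf} contains the main proofs. Section \ref{sec-dis} describes what is left open. Two Taylor expansions and the results quoted from the literature are in the appendix.

\section{Main Results}
\label{sec-mr}

Throughout, $s=x+\ii t$ is a complex variable. Since $m>1$ has all moments, $\lambda(s)=\E[m^s]$ is entire. On the real line, $\lambda$ increases strictly from $0$ to $\infty$, and $\Lambda=\log\lambda$ has $\Lambda''>0$. Let $\gamma_k=\E[p_1^k]$, and define $\kappa>0$ by $\lambda(-\kappa)=\gamma_1$. This is the critical order of the harmonic moments in \cite{GLM17}. Set
\[
\HH=\{s:x<q\},\qquad \St=\Big\{s:-\frac\kappa2<x<\frac q2\Big\},\qquad
r(s)=\frac{(\E|m^s|^2)^{1/2}}{|\E[m^s]|}=\frac{\lambda(2x)^{1/2}}{|\lambda(s)|}\in[1,\infty].
\]
In particular, $r(0)=1$ and $r(1)=r^*$.

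\subsection{Exponentially many replicates}

For $\alpha>0$, let $U_\alpha$ be the supremum of all subharmonic functions $u$ on $\HH$ such that
\begin{equation}
u\le0\ \text{ on }\HH,\qquad u\le\log r-\frac\alpha2\ \text{ on }\St. \label{obstacle}
\end{equation}
The constant $-\alpha/2$ is one of them. Since $r$ is continuous and $\St$ is open, the upper semicontinuous regularization of $U_\alpha$ again satisfies \eqref{obstacle}. Hence $U_\alpha$ is itself subharmonic. As $U_\alpha(0)=-\alpha/2$, the maximum principle gives $-\alpha/2\le U_\alpha(1)<0$.

\begin{theorem}
\label{thm-exp}
Let \ref{A1}-\ref{A3} hold. If $\tau^{-1}\log J\to\alpha\in(0,\infty)$, then
\[
\lim_{\tau\to\infty}\frac1\tau\log\Risk(\tau,J)=U_\alpha(1).
\]
\end{theorem}

\begin{remark}
Informally, the data determine a Mellin-type transform of $\mu$ at each $s\in\St$ with error $r(s)^\tau/\sqrt J$. The target $m_A$ is the value of this transform at $s=1$, and analytic continuation from other points may be more accurate than direct measurement. Away from the zeros of $\lambda$, the Laplacian of $\log r$ is $2\Lambda''(2x)>0$. Thus $\log r$ fails to be subharmonic exactly at the complex zeros of $\E[m^s]$.
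\end{remark}

\subsection{Superexponentially many replicates}

We now consider the regime of \cite{JV25}. Define $\rho$ by
\begin{equation}
\log\rho=\sup\{v(1):\ v\text{ subharmonic and bounded above on }\HH,\ v\le\log r\text{ on }\St\}. \label{def-rho}
\end{equation}
Substituting $v=u+\alpha/2$ in \eqref{obstacle} shows that $U_\alpha(1)+\alpha/2$ increases to $\log\rho$ as $\alpha\to\infty$.

\begin{theorem}
\label{thm-lower}
Let \ref{A1}-\ref{A3} hold. Then $(r^*)^{1/(q-1)}\le\rho\le r^*$. If $\tau/\log J\to0$, then for every $0<\rho'<\rho$,
\begin{equation}
\liminf_{\tau\to\infty}\ \inf_{\hat m_A}\ \sup_{\mu\in\M}\PP_\mu\Big(|\hat m_A-m_A|\ge\frac{(\rho')^{\tau}}{\sqrt J}\Big)\ge\frac12, \label{inprob}
\end{equation}
and all limit points of $(\sqrt J\,\Risk(\tau,J))^{1/\tau}$ lie in $[\rho,r^*]$. Moreover, there is a sequence $J_\tau$ with $\tau/\log J_\tau\to0$ along which this quantity converges to $\rho$.
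\end{theorem}

The next result identifies environments in which the base $r^*$ cannot be lowered.

\begin{theorem}
\label{thm-equal}
Let \ref{A1}-\ref{A3} hold, together with one of the following conditions:
\begin{enumerate}[label=(\roman*)]
\item $\log m$ has a log-concave density and $4q^2\sigma^{2*}\le1$;
\item $\log m$ is infinitely divisible.
\end{enumerate}
Then $\rho=r^*$, and $U_\alpha(1)=\log r^*-\alpha/2$ for all large $\alpha$. In particular, $\Risk(\tau,J)=(r^*)^{\tau+o(\tau)}/\sqrt J$ whenever $\tau/\log J\to0$.
\end{theorem}

\begin{remark}[Beta-Binomial and Poisson-Gamma models]
The two main simulation settings of \cite{JV25} fall under (i). In their PCR model, $m-1$ is $Beta(90,10)$. The density of $\log m$ is proportional to $e^y(e^y-1)^{89}(2-e^y)^9$, which is log-concave, and $\sigma^{2*}<0.0009$. So $\rho=r^*$ for $2<q\le16$. In their Poisson-Gamma model, $m-1$ is Gamma with shape $10$ and scale $0.03$. The density of $\log m$ is proportional to $e^y(e^y-1)^9\exp(-e^y/0.03)$, which is also log-concave, and $\sigma^{2*}=0.009$. So $\rho=r^*$ for $2<q\le5$.
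\end{remark}

\subsection{An estimator with a smaller exponent}

Suppose that the offspring laws are geometric, $p_k=m^{-1}(1-m^{-1})^{k-1}$ for $k\ge1$. From two consecutive generations, form the polynomials
\[
\hat g(s)=\frac1J\sum_{j=1}^J\ \prod_{i=1}^{Z_{\tau,j}-1}\Big(1+\frac si\Big),\qquad
\hat\lambda(s)=\frac1J\sum_{j=1}^J\ \prod_{i=Z_{\tau,j}}^{Z_{\tau+1,j}-1}\Big(1+\frac si\Big).
\]
Let $\Gamma$ be the positively oriented boundary of a rectangle in the closure of $\St$ that contains $1$ in its interior. Let $\varphi$ be a polynomial with $\varphi(1)=0$. Define
\begin{equation}
\check m_A=\re\frac1{2\pi\ii}\oint_\Gamma\frac{\hat g(s)}{\hat\lambda(s)^\tau}\,\frac{e^{\tau\varphi(s)}}{s-1}\,ds, \label{contour}
\end{equation}
with $\check m_A=0$ if $\hat\lambda$ vanishes somewhere on $\Gamma$. The residue at $s=1$ is the moment estimator: the average of the $Z_{\tau,j}$, divided by the $\tau^{\text{th}}$ power of the average of the ratios $Z_{\tau+1,j}/Z_{\tau,j}$. The residues at the zeros of $\hat\lambda$ inside $\Gamma$ are the correction. Apart from the choice of $\Gamma$ and $\varphi$, the estimator does not use the law of $m$.

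\begin{theorem}
\label{thm-example}
Let the offspring laws be geometric, let \ref{A1}-\ref{A3} hold, and let $\tau^2/J\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $\max_{s\in\Gamma}r(s)|e^{\varphi(s)}|<B<\infty$, then $B^{-\tau}\sqrt J(\check m_A-m_A)\xrightarrow{p}0$, uniformly over $\M$.
\item Let $m$ take the values $2$ and $2e^b$ with probabilities proportional to $1$ and $e^{-b}$, so that $r^*=\cosh(b/2)$. If $b$ is large enough in terms of $q$, then $\Gamma$ and $\varphi$ can be chosen so that (i) applies with $B=2(r^*)^{1/(q-1)}$. Consequently, for these environments,
\[
(r^*)^{1/(q-1)}\le\rho\le2(r^*)^{1/(q-1)}.
\]
\end{enumerate}
\end{theorem}

Letting $b\to\infty$ shows that the power $1/(q-1)$ in Theorem \ref{thm-lower} cannot be increased for any $q>2$.

\section{Probability Bounds and Approximate Eigenfunctions}
\label{sec-bounds}

In this section we consider one replicate and drop its index. Let $P(k,l)=\PP(Z_{n+1}=l\,|\,Z_n=k)$. By \ref{A1},
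\[
P(k,l)=0\ \text{ for }l<k,\qquad P(k,k)=\gamma_k,\qquad P(k,k+1)>0.
\]
We treat measures $\nu$ as row vectors and functions $h$ as column vectors, so that $\nu h=\sum_k\nu(k)h(k)$. The positive constants $c$ and $C$ may change from line to line. With $e_s(k)=k^s$, Jensen's inequality gives
\begin{equation}
Pe_y\le\E[\xi^{\max(y,1)}]\,e_y,\qquad y\in\mathbb R. \label{jensen}
\end{equation}
Also, $|1+s/i|^2\le\exp(2x/i+|s|^2/i^2)$ implies
\begin{equation}
\prod_{i=k}^{l-1}\Big|1+\frac si\Big|\le e^{|x|+|s|^2}\Big(\frac lk\Big)^x,\qquad 1\le k\le l. \label{product}
\end{equation}
The following expansion is proved in Appendix \ref{apd-1}.

\begin{lemma}
\label{lem-expand}
For each $N\ge1$, uniformly for $s$ in a compact set and $k\ge1$,
\[
Pe_s(k)=\sum_{j=0}^{N-1}c_j(s)k^{s-j}+O(k^{x-N}),
\]
where $c_0=\lambda$ and the $c_j$ are bounded on compact sets.
\end{lemma}

\subsection{Bounds on the generation sizes}

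Sharper forms of the next bound, for fixed $y$, are due to \cite{HL12} and \cite{GLM17}. We prove the uniform version that we need.

\begin{lemma}
\label{lem-moment}
For every $\epsilon>0$ there is $C$ such that $\E_\mu[Z_n^y]\le Ce^{\epsilon n}\lambda(y)^n$ for all $n\ge0$, $y\in[-\kappa,q]$ and $\mu\in\M$.
\end{lemma}

\begin{proof}
Fix $y$. By Lemma \ref{lem-expand}, there is $k_0$ with $Pe_y(k)\le e^\epsilon\lambda(y)k^y$ for $k>k_0$. Put $V(k)=k^y$ for $k>k_0$. Choose $V(k_0),\dots,V(1)$ successively, so large that $PV\le e^\epsilon\lambda(y)V$ everywhere. This is possible because $P$ is triangular and $P(k,k)\le\gamma_1\le\lambda(y)$. Since $V/e_y$ is bounded away from $0$ and $\infty$, iteration proves the bound for this $y$. Finally, $Z_n^y$ is nondecreasing in $y$ and $\lambda$ is continuous, so a sufficiently fine finite grid of values of $y$ gives the uniform bound with $2\epsilon$ in place of $\epsilon$.
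\end{proof}

For the lower bounds we perturb the law
\[
\mu_0(k)\propto k^{-q-1}\log^{-2}(k+1),\qquad k\ge1,
\]
which has a finite $q^{\text{th}}$ moment. Put $\pi_n=\mu_0P^n$. We need a lower bound on each point probability of $\pi_n$. For small $k$ it comes from keeping the population at one, as in the lower deviation estimates of \cite{BB09}.

\begin{lemma}
\label{lem-local}
For every $\epsilon>0$ there is $c>0$ such that, for all $n\ge0$ and $k\ge1$,
\[
k\,\pi_n(k)\ge c\,e^{-\epsilon n}k^{-\epsilon}\min_{-\kappa\le y\le q}\lambda(y)^nk^{-y}.
\]
\end{lemma}

\begin{proof}
Let $Y=[-\kappa,q+\epsilon]$, $\Phi_n(k)=\min_{y\in Y}\lambda(y)^nk^{-y}$ and $a_n(k)=k\pi_n(k)$. Since $\lambda$ is increasing, it suffices to show that $a_n\ge ce^{-\epsilon n}\Phi_n$. We have $a_{n+1}=\check Pa_n$, where $\check P(k,j)=(k/j)P(j,k)$.

Let $S_j$ be the total number of children of $j$ parents in the environment $\zeta$. The sum $\sum_j\PP(S_j=k|\zeta)$ is at most one. Since $p_1>0$, it tends to $1/m$ as $k\to\infty$, by Theorem \ref{lit-renewal}. For any $\eta>0$, the terms with $|k/j-m|>\eta$ contribute $o(1)$. Indeed, each of them tends to zero, and they are dominated by the sequence $\PP(|S_j/j-m|>\eta\,|\,\zeta)$, which is $O(j^{-2})$ by the fourth moment bound. Bounded convergence now gives, for continuous $g$ of compact support,
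\[
\sum_j\check P(k,j)\,g(\log(k/j))\to\E[g(\log m)]\quad\text{as }k\to\infty.
\]
Choose a continuous $\chi:\mathbb R\to[0,1]$ of compact support with $\E[m^y\chi(\log m)]\ge e^{-\epsilon/3}\lambda(y)$ on $Y$. The functions $v\mapsto e^{yv}\chi(v)$, $y\in Y$, have a common support and form a compact family in the uniform norm. So there is $k_0$ such that
\begin{equation}
\sum_j\check P(k,j)(k/j)^y\chi(\log(k/j))\ge e^{-2\epsilon/3}\lambda(y),\qquad k\ge k_0,\ y\in Y. \label{renewal}
\end{equation}

Let $c_1=\min_Y\Lambda''>0$, and let $y$ attain the minimum in $\Phi_n(k)$. For $n\ge1$, $y'\in Y$ and $v=\log(k/j)$, strong convexity gives
\[
n\Lambda(y')-y'\log j\ge\log\Phi_n(k)+\frac{nc_1}2(y'-y)^2+y'v\ge\log\Phi_n(k)+yv-\frac{v^2}{2nc_1}.
\]
There is $n_0$ such that $v^2/(2nc_1)\le\epsilon/3$ on the support of $\chi$ for all $n\ge n_0$. By \eqref{renewal},
\begin{equation}
\check P\Phi_n(k)\ge e^{-\epsilon}\lambda(y)\Phi_n(k)\ge e^{-\epsilon}\Phi_{n+1}(k),\qquad n\ge n_0,\ k\ge k_0. \label{subsol}
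\end{equation}

It remains to check the boundary cases. For $k<k_0$, a path that stays at $1$ and then climbs by unit steps shows that $a_n(k)\ge c\gamma_1^n$. (The finitely many cases $n<k-1$ follow from $\pi_n(k)>0$.) On the other hand, $\Phi_n(k)\le\gamma_1^nk_0^\kappa$. For $n\le n_0$, repeated use of \eqref{renewal} with $y=q+\epsilon$ gives $a_n(k)\ge ck^{-q-\epsilon}$, while $\Phi_n(k)\le Ck^{-q-\epsilon}$. Induction on $n$, using \eqref{subsol}, completes the proof.
\end{proof}

\subsection{Approximate eigenfunctions}

The function $k^s$ is an eigenfunction of $P$ only to leading order, and with exponentially many replicates the error matters. The next lemma corrects it to any prescribed exponential accuracy.

\begin{lemma}
\label{lem-right}
Let $\mathcal K\subset\mathbb C$ be compact and let $\eta\in(0,1)$. There are functions $h_s(k)$, entire in $s$, such that $h_1(k)=k$ and
\[
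|h_s(k)|\le Ck^x,\qquad |P^n(P-\lambda(s))h_s(k)|\le C\eta^n
\]
for all $s\in\mathcal K$, $k\ge1$ and $n\ge0$.
\end{lemma}

\begin{proof}
Choose $d>0$ with $\lambda(-d)<\eta$. By Lemma \ref{lem-expand}, there is $k_0$ with $Pe_{-d}(k)\le\eta e_{-d}(k)$ for $k>k_0$. Hence $P^ne_{-d}(k)\le\eta^n$ for $k>k_0$.

Choose $N$ with $x-N\le-d$ on $\mathcal K$. By Lemma \ref{lem-expand} and \eqref{jensen}, the operator $P-\lambda(s-j)$ maps a bounded combination of $e_{s-j},\dots,e_{s-N+1}$, plus a term $O(e_{x-N})$, to an expression of the same form without $e_{s-j}$. Therefore
\[
\prod_{j=0}^{N-1}(P-\lambda(s-j))\,e_s=O(e_{-d}).
\]
Next, multiplication on the right by $P-\gamma_k$ maps a measure carried by $[k,\infty)$ to one carried by $[k+1,\infty)$. So every row of $Q=\prod_{k\le k_0}(P-\gamma_k)$ is carried by $(k_0,\infty)$, and has total variation at most $2^{k_0}$. Put
\[
h_s=\frac1{c_*}\,Q\prod_{j=1}^{N-1}(P-\lambda(s-j))\,e_s,\qquad
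c_*=\prod_{k\le k_0}(m^*-\gamma_k)\prod_{j=1}^{N-1}(m^*-\lambda(1-j))>0.
\]
This is entire in $s$ by \ref{A2}, and $h_1=e_1$ because $Pe_1=m^*e_1$. The first bound follows from \eqref{jensen}. All the operators commute, so $P^n(P-\lambda(s))h_s=QP^nO(e_{-d})=O(\eta^n)$.
\end{proof}

We also need approximate left eigenvectors, which we describe by their generating functions on the open unit disc. Extend $P$ to the state $0$ by $P(0,0)=1$. If a summable sequence $\nu$ has generating function $F$, then $\nu P$ has generating function
\[
\A F(z)=\E[F(f(z))].
\]
Powers of $1-z$ are principal branches. The next lemma is proved in Appendix \ref{apd-2}.

\begin{lemma}
\label{lem-left}
For each $N\ge1$ there are entire functions $\beta_0,\dots,\beta_{N-1}$, of at most polynomial growth on each vertical strip of finite width, with the following properties. The number $\beta_0(1)$ is real and nonzero, and $\psi_s(z)=\sum_{j<N}\beta_j(s)(1-z)^{s+j}$ satisfies
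\[
|\A\psi_s(z)-\lambda(s)\psi_s(z)|\le Ce^{C|t|}|1-z|^N,\qquad |z|<1,\ x=\tfrac12.
\]
\end{lemma}

Offspring laws can be nearly periodic, as in a PCR cycle with efficiency close to one. In that case $f(z)$ can be close to $1$ although $z$ is not. We control this effect with the function
\[
H(z)=\frac{|1-z|^2}{1-|z|^2}.
\]

\begin{lemma}
\label{lem-good}
Let $d\ge1$ and $\alpha>0$. The environments can be divided into good and bad ones so that $\PP(\text{bad})\le e^{-\alpha}$ and, with $\A_gF(z)=\E[F(f(z));\text{good}]$,
\[
\sup_{n\ge0}\ \sup_{|z|<1}\ \A_g\A^nH^d(z)<\infty.
\]
\end{lemma}

\begin{proof}
Since $|1-f(z)|\le m|1-z|$ and $|f(z)|\le|z|$, we have $H(f(z))\le m^2H(z)$. On the unit circle,
\[
1-|f(z)|^2=\sum_{k<l}p_kp_l|z^k-z^l|^2\ge p_1p_2m^{-2}|1-f(z)|^2.
\]
The function $|f|^2+p_1p_2m^{-2}|1-f|^2$ is subharmonic, so it is at most one in the disc as well. Hence $H(f(z))\le m^2/(p_1p_2)$.

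Call an environment good if $m^2/(p_1p_2)\le\Theta$, where $\Theta$ is so large that $\E[m^{2d};\text{bad}]\le\min(e^{-\alpha},1/2)$. Then $\A H^d\le\Theta^d+H^d/2$. It follows that $\A^nH^d\le2\Theta^d+H^d$, and so $\A_g\A^nH^d\le3\Theta^d$.
\end{proof}

\section{Proofs of Main Results}
\label{sec-pf}

All our lower bounds rest on one construction, which we give first.

\subsection{A least favorable perturbation}

\begin{proposition}
\label{prop-perturb}
Let $\alpha,\epsilon>0$. For all large $\tau$ there is a real sequence $\nu$ on $\{1,2,\dots\}$ such that $\sum_k\nu(k)=0$, $|\nu|\le\mu_0$, and
\[
\Big|\sum_kk\nu(k)\Big|\ge e^{\tau(U_\alpha(1)-\epsilon)},\qquad
\sum_k\frac{(\nu P^\tau)(k)^2}{\pi_\tau(k)}\le e^{-\alpha\tau}.
\]
\end{proposition}

\begin{proof}
Fix $\delta>0$ with $q\delta<\min(\epsilon,\alpha/4)$. Let $L=\alpha+\log m^*$, fix an integer $d\ge2L/\delta$, and put
\[
N=4d,\qquad K=e^{\delta\tau},\qquad I=\{k:1\le k\le e^{L\tau}\}.
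\]
We use Lemmas \ref{lem-left} and \ref{lem-good} with these values of $N$, $d$ and $\alpha$. In this proof, $a\lesssim b$ means $a\le e^{o(\tau)}b$, uniformly in the other variables.

\smallskip
\noindent\emph{Step 1: a holomorphic function.} As in the approximation method of \cite{D92}, we use the Ohsawa-Takegoshi theorem to pass from a subharmonic function to a holomorphic one. The map $\iota(s)=(s-1)/(2q-1-s)$ sends $\HH$ onto the unit disc, and $\iota(1)=0$. Let $g$ be given by Theorem \ref{lit-OT} for the weight $2\tau U_\alpha\circ\iota^{-1}$, and set $G=e^{\tau U_\alpha(1)}(g\circ\iota)\,\iota'/\iota'(1)$. Then
\[
G(1)=e^{\tau U_\alpha(1)},\qquad\int_\HH|G|^2e^{-2\tau U_\alpha}\,dx\,dt\le C.
\]
Insert \eqref{obstacle}, and apply the submean inequality to $|G|^2$ and $|G\lambda^\tau|^2$ on discs of radius $1/\tau$. On such a disc in $\St$, the function $\lambda(2x)^\tau$ varies by a bounded factor. We obtain
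\begin{align}
|G(s)|&\le C\tau, && x\le q-1/\tau, \label{G1}\\
|G(s)\lambda(s)^n|&\le C\tau\,(\lambda(2x)e^{-\alpha})^{n/2}, && -\kappa/2+1/\tau\le x\le q/2-1/\tau, \label{G2}
\end{align}
at first for $n=\tau$. Taking weighted geometric means with \eqref{G1} gives \eqref{G2} for all $0\le n\le\tau$.

\smallskip
\noindent\emph{Step 2: the sequences $\nu_n$.} For $0\le n\le\tau$, define
\[
F_n(z)=\sum_{k\ge0}\nu_n(k)z^k=\frac1{2\pi\ii}\int_{\re s=1/2}G(s)\lambda(s)^nK^{s-q}e^{2s^2}\psi_s(z)\,\frac{ds}{s-1}.
\]
The coefficient of $z^k$ in $(1-z)^s$ is $\prod_{i=1}^k(1-(s+1)/i)$. By \eqref{product}, the coefficient of $z^k$ in $\psi_s$ is therefore $O(e^{3t^2/2}(k+1)^{-x-1})$ for bounded $x$. The factor $e^{2s^2}$ thus allows us to move the line of integration for $\nu_n(k)$ to any $x<1$. If $k>N$, there is no pole at $s=1$, because $\psi_1$ is a polynomial of degree at most $N$. In that case the line can be moved to any $x\le q-1/\tau$. For such $x$, in a fixed bounded interval and with $|x-1|\ge1/\tau$,
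\begin{equation}
|\nu_n(k)|\le C\tau K^{x-q}(k+1)^{-x-1}\sup_t|G(x+\ii t)\lambda(x+\ii t)^n|. \label{coef}
\end{equation}
In particular, each $\nu_n$ is summable.

We first combine \eqref{coef} with \eqref{G1}. Take $x=-2d$ for $k=0$, $x=0$ for $1\le k\le N$, $x=q-1/\tau$ for the other $k\in I$, and $x=2$ for $k>e^{L\tau}$. This gives
\begin{equation}
|\nu_0|\lesssim\mu_0\ \text{ on }I,\qquad|\nu_0(0)|+\sum_{k>e^{L\tau}}k|\nu_0(k)|\lesssim e^{-\alpha\tau}. \label{dominate}
\end{equation}
Next we combine \eqref{coef} with \eqref{G2}, and obtain
\[
k^2|\nu_n(k)|^2\lesssim e^{-\alpha n}\min_{-\kappa\le y\le q}\lambda(y)^nk^{-y},\qquad k\in I.
\]
Indeed, for $k>N$ we choose a permitted $x$ within $2/\tau$ of $y/2$, where $y$ is the minimizer. This costs a bounded factor, since $n\le\tau$ and $\log k\le L\tau$. For $k\le N$ we choose $x=-\kappa/2+1/\tau$, and note that the minimum is at least $N^{-q}\lambda(-\kappa)^n$. By Lemma \ref{lem-local}, the minimum is $\lesssim k\pi_n(k)$ on $I$. Since $\sum_{k\in I}1/k=O(\tau)$,
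\begin{equation}
\sum_{k\in I}\frac{|\nu_n(k)|^2}{\pi_n(k)}\lesssim e^{-\alpha n},\qquad0\le n\le\tau. \label{chi-ideal}
\end{equation}
Finally, move the line for $F_0$ to $x=2$. The residue at $s=1$ gives $F_0(z)=-e^2K^{1-q}G(1)\psi_1(z)+O((1-z)^2)$ as $z\uparrow1$, for fixed $\tau$. Hence
\begin{equation}
\sum_{k\ge0}\nu_0(k)=0,\qquad\sum_{k\ge0}k\nu_0(k)=e^2\beta_0(1)K^{1-q}e^{\tau U_\alpha(1)}. \label{mean}
\end{equation}

\smallskip
\noindent\emph{Step 3: comparison of $\nu_0P^n$ with $\nu_n$.} For $n<\tau$, put $\Delta_n=\A F_n-F_{n+1}$. Since $|\lambda(s)|\le m^*$ on $x=1/2$, Lemma \ref{lem-left} gives
\[
|\Delta_n(z)|\lesssim m^{*\tau}|1-z|^{4d}.
\]
Moving the line for $F_n$ to $x=-2d$, where $|\lambda(s)|\le1$, gives $|F_n(z)|\lesssim K^{-2d}(1-|z|)^{-2d}$. Since $|f(z)|\le|z|$, this second bound also holds for $\A F_n$, and so for $\Delta_n$. The geometric mean of the two bounds yields
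\[
|\Delta_n|\lesssim m^{*\tau}K^{-d}H^d.
\]
Write $P=P_g+P_b$ for the contributions of the good and bad environments. The sequence $\omega_n=(\nu_0P^n-\nu_n)P_g$ has generating function $\sum_{i<n}\A_g\A^{n-1-i}\Delta_i$. By Lemma \ref{lem-good}, the modulus of this function is $\lesssim m^{*\tau}K^{-d}$ on the whole disc. By Cauchy's estimate, the same is true of each coefficient. The choice of $d$ now gives
\begin{equation}
\sum_{k\in I}|\omega_n(k)|\lesssim e^{L\tau}m^{*\tau}K^{-d}\le e^{-\alpha\tau}. \label{omega}
\end{equation}

\smallskip
\noindent\emph{Step 4: the chi-square bound.} Let $\tilde\nu=\nu_0\mathbf 1_I$. Decomposing according to the last good environment gives
\[
P^\tau=P_b^\tau+\sum_{n<\tau}P^nT_n,\qquad T_n=P_gP_b^{\tau-1-n}.
\]
None of these kernels moves mass into $I$ from outside $I$. So on $I$ we have $\tilde\nu P^\tau=X+Y$, where
\[
X=\sum_{n<\tau}\nu_nT_n,\qquad Y=\tilde\nu P_b^\tau+\sum_{n<\tau}\omega_nP_b^{\tau-1-n}.
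\]
The row sums of $P_b$ are at most $e^{-\alpha}$. Thus \eqref{dominate} and \eqref{omega} give $\sum_I|Y|\lesssim e^{-\alpha\tau}$. Since $\pi_nT_n\le\pi_\tau$, the Cauchy-Schwarz inequality gives, for $k\in I$,
\[
\frac{|(\nu_nT_n)(k)|^2}{\pi_\tau(k)}\le\sum_{j\in I}\frac{|\nu_n(j)|^2}{\pi_n(j)}\,T_n(j,k).
\]
By \eqref{chi-ideal}, the sum over $k\in I$ is $\lesssim e^{-\alpha n}e^{-\alpha(\tau-1-n)}$. There are only $\tau$ values of $n$, so $\sum_I|X|^2/\pi_\tau\lesssim e^{-\alpha\tau}$.

By \eqref{dominate}, $|\tilde\nu P^\tau|\lesssim\pi_\tau$ everywhere. Considering the cases $|Y|\le|X|$ and $|Y|>|X|$ separately, we find that $|X+Y|^2/\pi_\tau\lesssim|X|^2/\pi_\tau+|Y|$ on $I$. Beyond $I$, Markov's inequality gives $\sum_{k>e^{L\tau}}\pi_\tau(k)\le Cm^{*\tau}e^{-L\tau}=Ce^{-\alpha\tau}$. Altogether,
\[
\sum_{k\ge1}\frac{|(\tilde\nu P^\tau)(k)|^2}{\pi_\tau(k)}\lesssim e^{-\alpha\tau}.
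\]

To finish, let $c_\tau=\sum_k\tilde\nu(k)$. By \eqref{dominate} and \eqref{mean}, $|c_\tau|\lesssim e^{-\alpha\tau}$. Put $\nu=K^{-1}\re(\tilde\nu-c_\tau\mu_0)$. Then $\nu$ sums to zero. The factor $K^{-1}$ absorbs the factors $e^{o(\tau)}$, so $|\nu|\le\mu_0$ and the chi-square bound hold for large $\tau$. Moreover,
\[
\sum_kk\nu(k)=e^2\beta_0(1)e^{\tau(U_\alpha(1)-q\delta)}+O(e^{-\alpha\tau}).
\]
The first term dominates because $U_\alpha(1)-q\delta>-3\alpha/4$. Since $q\delta<\epsilon$, the proposition follows.
\end{proof}

We convert the proposition into a lower bound by Le Cam's method. Choose $a\in(0,1)$ with $1+2a\sum_kk^q\mu_0(k)\le M$. For any $J$, set
\[
\vartheta=\tau^{-1}\min\big(1,e^{\alpha\tau/2}J^{-1/2}\big),\qquad
\mu'=(1-a)\mathbf 1_{\{1\}}+a\mu_0,\qquad\mu''=\mu'+a\vartheta\nu.
\]
Both laws belong to $\M$. The chi-square divergence of $\mu''P^\tau$ from $\mu'P^\tau$ is at most $a\vartheta^2e^{-\alpha\tau}\le1/(\tau^2J)$. Hence the total variation distance between their $J$-fold products tends to zero. By the Markov property, the later generations do not increase this distance. For any estimator, under one of $\mu'$ and $\mu''$, the event
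\begin{equation}
|\hat m_A-m_A|\ge\tfrac12a\vartheta\,e^{\tau(U_\alpha(1)-\epsilon)} \label{lecam}
\end{equation}
therefore has probability at least $1/2-o(1)$.

\subsection{Proof of Theorem \ref{thm-exp}}

\begin{proof}
The lower bound follows from \eqref{lecam}, because here $\vartheta=e^{o(\tau)}$ and $\epsilon$ is arbitrary.

For the upper bound, we first restrict the obstacle problem to a bounded domain. For $R\ge2$, let
\[
\HH_R=\{s\in\HH:|s|<R\},\qquad\St_R=\{s\in\HH_R:\operatorname{dist}(s,\mathbb C\setminus\St)>1/R\}.
\]
Let $U^R$ be the largest subharmonic function on $\HH_R$ that satisfies \eqref{obstacle} with $\HH_R$ and $\St_R$ in place of $\HH$ and $\St$. The functions $U^R\ge U_\alpha$ decrease with $R$. Their limit is subharmonic and satisfies \eqref{obstacle}, so it equals $U_\alpha$.

Fix $R$ and $\epsilon\in(0,1)$. Put $C_q=\E[\xi^q]$ and $\ell=\lceil\epsilon\tau\rceil$. Choose $\eta\in(0,1)$ with $C_q\eta^\epsilon<(\gamma_1e^{-\alpha})^{1/2}$, and take $h_s$ from Lemma \ref{lem-right} with $\mathcal K=\{|s|\le2R\}$. Define
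\[
\hat h(s)=\frac1J\sum_{j=1}^Jh_s(Z_{\tau,j}),\qquad\|F\|=\sup_{s\in\St_R}|F(s)|\,\lambda(2x)^{-\tau/2}.
\]
We use a minimum distance estimator in the sense of \cite{W57}. Let $\hat\mu\in\M$ minimize $\|\hat h-\hat\mu P^\tau h\|$ to within $J^{-1/2}$, and let $\hat m_A$ be the mean of $\hat\mu$. The sample space is countable, so this choice is measurable. The submean inequality on discs of radius $1/\tau$ and Lemma \ref{lem-moment} give, uniformly over $\M$,
\[
\E_\mu\|\hat h-\mu P^\tau h\|^2\le\frac{C\tau^2}J\int_{\St_{2R}}\frac{\E_\mu[Z_\tau^{2x}]}{\lambda(2x)^\tau}\,dx\,dt\le e^{-\alpha\tau+o(\tau)}.
\]
Put $\nu=\hat\mu-\mu$ and $D=1+e^{\alpha\tau/2}\|\nu P^\tau h\|$. By the triangle inequality, $\E_\mu[D^2]\le e^{o(\tau)}$.

Consider $F(s)=\nu P^\ell h_s$. By \eqref{jensen}, it is holomorphic on $\HH_R$ and satisfies $|F|\le C_1C_q^\ell$ for a constant $C_1\ge1$. Also, $F(1)=m^{*\ell}(\hat m_A-m_A)$. Since $|\lambda|\le C_q$ on $\HH$, Lemma \ref{lem-right} gives, for large $\tau$,
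\[
|\nu P^\tau h_s-\lambda(s)^{\tau-\ell}F(s)|
=\Big|\sum_{n=\ell}^{\tau-1}\lambda(s)^{\tau-1-n}\,\nu P^n(P-\lambda(s))h_s\Big|
\le C\tau C_q^\tau\eta^\ell\le(\gamma_1e^{-\alpha})^{\tau/2}.
\]
On $\St$ we have $\gamma_1\le\lambda(2x)$. It follows that
\[
|\lambda(s)|^\tau|F(s)|\le C_q^\ell D\,\lambda(2x)^{\tau/2}e^{-\alpha\tau/2},\qquad s\in\St_R.
\]
Thus $\tau^{-1}\log(|F|/(C_1C_q^\ell D))$ satisfies both constraints defining $U^R$, and it is subharmonic or identically $-\infty$. Evaluating it at $s=1$ gives
\[
|\hat m_A-m_A|\le C_1C_q^\ell D\,e^{\tau U^R(1)}.
\]
Hence $\limsup\tau^{-1}\log\Risk(\tau,J)\le U^R(1)+\epsilon\log C_q$. Let $\epsilon\to0$ and $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}

\begin{proof}
The bound $\rho\le r(1)=r^*$ is immediate from \eqref{def-rho}. For the lower bound, put $\phi(x)=\frac12\Lambda(2x)-\Lambda(x)$. Then $\log r(s)\ge\phi(x)\ge0$ and $\phi(1)=\log r^*$. So any nondecreasing affine function of $x$ that lies below $\phi$ on $(-\infty,q/2]$ is admissible in \eqref{def-rho}.

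For $x\ge0$, Taylor's formula gives
\[
\phi(x)=\int_0^\infty\phi_y(x)\Lambda''(y)\,dy,\qquad
\phi_y(x)=\Big(x-\frac y2\Big)_+-(x-y)_+=\min\Big\{\Big(x-\frac y2\Big)_+,\frac y2\Big\}.
\]
For $0<y<2$, let
\[
l_y(x)=\min\Big\{1,\frac y{q-y}\Big\}\Big(x-\frac y2\Big).
\]
For $x\le q/2$ we have $l_y(x)\le(x-y/2)_+$ and $l_y(x)\le y/2$. Hence $l_y\le\phi_y$ on $[0,q/2]$, and $l_y\le0$ on $(-\infty,0]$. The function $v(s)=\int_0^2l_y(x)\Lambda''(y)\,dy$ is therefore admissible.

We now evaluate it at $1$. If $1\le y<2$, then $\phi_y(1)=1-y/2$ and the slope of $l_y$ is at least $1/(q-1)$. If $0<y\le1$, then $\phi_y(1)=y/2$ and
\[
l_y(1)=\frac y2\cdot\frac{2-y}{q-y}\ge\frac y2\cdot\frac1{q-1}.
\]
In both cases $l_y(1)\ge\phi_y(1)/(q-1)$. Since $\phi_y(1)=0$ for $y\ge2$, we conclude that $\log\rho\ge v(1)\ge(\log r^*)/(q-1)$.

Let $\tau/\log J\to0$ and $\rho'<\rho$. Choose $\alpha$ and $\epsilon$ with $U_\alpha(1)+\alpha/2-\epsilon>\log\rho'$. For large $\tau$ we have $\vartheta=\tau^{-1}e^{\alpha\tau/2}J^{-1/2}$, so \eqref{lecam} proves \eqref{inprob}. It follows that all limit points of $(\sqrt J\,\Risk)^{1/\tau}$ are at least $\rho$. They are at most $r^*$ by Lemma \ref{lem-moment} with $y=2$, applied to the unbiased estimator $J^{-1}\sum_jZ_{\tau,j}/m^{*\tau}$.

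Finally, by Theorem \ref{thm-exp} there are $\tau_1<\tau_2<\cdots$ such that $(\sqrt J\,\Risk)^{1/\tau}\le\rho+1/i$ when $J=\lceil e^{i\tau}\rceil$ and $\tau\ge\tau_i$. Using this $J$ for $\tau_i\le\tau<\tau_{i+1}$ gives the required sequence.
\end{proof}

\subsection{Proof of Theorem \ref{thm-equal}}

\begin{proof}
It suffices to find $v$ that is admissible in \eqref{def-rho} and has $v(1)=\log r^*$. Indeed, $v-\alpha/2$ then satisfies \eqref{obstacle} for all large $\alpha$, and the last assertion follows from Theorem \ref{thm-lower}.

(i) Every exponential tilt of the law of $\log m$ is log-concave. Its variance is $\Lambda''$ and its third central moment is $\Lambda'''$. By Theorem \ref{lit-BE}, applied to both signs, $g=(\Lambda'')^{-1/2}$ satisfies $|g'|\le1$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so $\Lambda''(0)\le\sigma^{2*}$ and $g(0)\ge2q$. For $0\le x\le q/2$ this gives $g(x)\ge2q-x\ge3x$, and hence
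\[
g(2x)\le g(x)+x\le\tfrac43g(x)<\sqrt2\,g(x).
\]
Thus $\phi''(x)=2\Lambda''(2x)-\Lambda''(x)>0$ on $[0,q/2]$. The tangent to $\phi$ at $1$ lies below $\phi$ on this interval. Its slope $\Lambda'(2)-\Lambda'(1)$ is positive, and its value at $0$ is at most $\phi(0)=0$. So it also lies below $\phi$ on $(-\infty,0]$, and we may take it as $v$.

(ii) Since $\log m>0$, we have $\lambda(s)=\exp\{as+\int_0^\infty(e^{sy}-1)\Pi(dy)\}$ for some $a\ge0$ and a L\'evy measure $\Pi$. By \ref{A2}, this holds for all complex $s$. Put
\[
v(s)=\log\Big|\frac{\lambda(s+1)}{\lambda(s)}\Big|-\frac{\Lambda(2)}2
=a+\re\int_0^\infty e^{sy}(e^y-1)\Pi(dy)-\frac{\Lambda(2)}2.
\]
This function is harmonic, and it is at most $v(q)$ on $\HH$. The Cauchy-Schwarz inequality gives $|\lambda(s+1)|^2\le\lambda(2x)\lambda(2)$, with equality at $s=1$. Hence $v\le\log r$ and $v(1)=\log r^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-example}}

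\begin{proof}
(i) Write $(a)_j=a(a+1)\cdots(a+j-1)$. Given $m$ and $Z_0=k$, the event $Z_1=k+j$ has probability $(k)_j\,m^{-k}(1-1/m)^j/j!$. The binomial series gives
\[
\E\Big[\prod_{i=k}^{Z_1-1}\Big(1+\frac si\Big)\,\Big|\,Z_0=k,\,m\Big]
=m^{-k}\sum_{j\ge0}\frac{(k+s)_j}{j!}\Big(1-\frac1m\Big)^j=m^s.
\]
Therefore $\E_\mu[\hat\lambda(s)]=\lambda(s)$ and $\E_\mu[\hat g(s)]=\lambda(s)^\tau g_\mu(s)$, where
\[
g_\mu(s)=\sum_k\mu(k)\prod_{i=1}^{k-1}\Big(1+\frac si\Big).
\]
By \eqref{product}, $g_\mu$ is holomorphic on $\HH$ and bounded on $\Gamma$, uniformly over $\M$. Since $g_\mu(1)=m_A$, replacing $\hat g/\hat\lambda^\tau$ by $g_\mu$ in \eqref{contour} gives exactly $m_A$. The difference is
\begin{equation}
\frac{\hat g}{\hat\lambda^\tau}-g_\mu
=\Big(\frac\lambda{\hat\lambda}\Big)^\tau\Big(\frac{\hat g}{\lambda^\tau}-g_\mu\Big)
+\Big[\Big(\frac\lambda{\hat\lambda}\Big)^\tau-1\Big]g_\mu. \label{split}
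\end{equation}
All the estimates that follow are uniform over $\M$. By \eqref{jensen} and \eqref{product}, $\E_\mu|\hat\lambda(s)-\lambda(s)|^2\le C/J$ on compact sets. Cauchy's formula on a circle surrounding $\Gamma$ then gives $\sup_\Gamma|\hat\lambda-\lambda|=O_p(J^{-1/2})$. By hypothesis $\lambda$ has no zero on $\Gamma$, so
\[
\sup_\Gamma|(\lambda/\hat\lambda)^\tau-1|=O_p(\tau J^{-1/2})=o_p(1).
\]
By \eqref{product} and Lemma \ref{lem-moment}, $\E_\mu|\hat g/\lambda^\tau-g_\mu|\le e^{o(\tau)}r(s)^\tau J^{-1/2}$ on $\Gamma$. Multiply \eqref{split} by $e^{\tau\varphi(s)}/(s-1)$ and integrate. Since $r\ge1$, we obtain
\[
|\check m_A-m_A|=O_p\Big(e^{o(\tau)}J^{-1/2}\max_\Gamma\,(r|e^\varphi|)^\tau\Big),
\]
which proves (i).

(ii) In this environment,
\[
\lambda(s)=2^s\,\frac{1+e^{b(s-1)}}{1+e^{-b}},\qquad
r(s)=\frac{(1+e^{-b})^{1/2}(1+e^{b(2x-1)})^{1/2}}{|1+e^{b(s-1)}|}.
\]
In particular, $r^*=\cosh(b/2)$, and $\lambda$ vanishes at $1\pm\ii\pi/b$. Put $\theta=1/(q-1)$, and let $T$ be the least multiple of $2\pi/b$ with $T\ge2b$. Let $\Gamma$ bound the rectangle $1/2\le x\le q/2$, $|t|\le T$, and take
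\[
\varphi(s)=-\theta(b-\log2)(s-1)+\frac{(s-1)^2}b.
\]
We bound $r|e^\varphi|$ on the sides of the rectangle as $b\to\infty$.
\begin{itemize}
\item On $x=1/2$, we have $r\le(1+o(1))\sqrt2$ and $\re\varphi\le\theta(b-\log2)/2+o(1)$.
\item On $x=q/2$, we have $r\le(1+o(1))e^{b/2}$ and $\re\varphi\le-(1-\theta)(b-\log2)/2+o(1)$.
\item On $|t|=T$, the number $e^{b(s-1)}$ is positive, so $r\le(1+e^b)^{1/2}$. Here $\re\varphi\le b/2-4b+o(1)$.
\end{itemize}
Since $e^{b/2}\le2r^*$, these bounds give
\[
\max_\Gamma r|e^\varphi|\le(1+o(1))\,2^{(1-\theta)/2}e^{\theta b/2}\le(1+o(1))\,2^{(1+\theta)/2}(r^*)^\theta.
\]
As $\theta<1$, the right side is less than $B=2(r^*)^\theta$ for large $b$, and (i) applies. Comparing (i) with \eqref{inprob} shows that $\rho\le B$. The lower bound on $\rho$ is in Theorem \ref{thm-lower}.
\end{proof}

\section{Discussion}
\label{sec-dis}

Under \ref{A1}-\ref{A3}, the coefficient of variation determines the logarithm of $\rho$ to within a factor $q-1$, and that factor cannot be reduced. In the two main simulation models of \cite{JV25}, with $q$ slightly above $4$, their rate has the optimal exponent. When the environment produces rare large bursts of growth, as in Theorem \ref{thm-example}, the same data support an exponentially more accurate estimator.

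The results have several limits. They concern exponents, and leave factors $e^{o(\tau)}$ undetermined. The lower bounds are minimax over a moment class, so they do not apply if the ancestor law is known to lie in a parametric family. The upper bound in Theorem \ref{thm-exp} uses the law of the environment, and we do not know the general exponent when that law must be estimated. Finally, when $\rho<r^*$, we have shown that $\rho$ is attained along a sequence for which $\tau^{-1}\log J$ diverges slowly. We have not shown that it is attained for arbitrarily fast growth of $J$.

\appendix
\section{Supplementary Proofs}

\subsection{Proof of Lemma \ref{lem-expand}}
\label{apd-1}

\begin{proof}
The statement for one value of $N$ implies it for all smaller values, so we may assume that $x\le2N$ on the compact set. Given $Z_0=k$, write $Z_1=km(1+D)$. Then $1+D\ge1/m$, and Taylor's formula gives
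\[
\Big|Z_1^s-k^sm^s\sum_{i<2N}\binom siD^i\Big|\le Ck^xm^{2N}D^{2N}.
\]
Given $\zeta$, the variable $D$ is the average of $k$ independent copies of the centered variable $\xi/m-1$. Expanding the power shows that $\E[D^i|\zeta]$ is a polynomial in $1/k$ with no terms of degree less than $i/2$. Its coefficients are bounded by $C\,\E[\xi^i|\zeta]$. By \ref{A2}, their products with any power of $m$ are integrable. Take expectations and collect the terms of degree less than $N$ in $1/k$. The only term of degree zero is $\lambda(s)k^s$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-left}}
\label{apd-2}

\begin{proof}
Put $w=1-z$ and $\Xi=\E[\xi^{N+1}|\zeta]\ge1$. For $|z|<1$, both $w$ and $1-f(z)$ have positive real part and modulus at most $2$. Since $|f^{(i)}(z)|\le\Xi$ for $i\le N+1$, Taylor's formula at $1$ gives
\[
1-f(z)=mw(1+u),\qquad|u|\le\Xi|w|/2,\qquad|u-u_N(w)|\le\Xi|w|^N,
\]
where $u_N(w)=\sum_{i=1}^{N-1}a_iw^i$ and $|a_i|\le\Xi/(i+1)!$. For $j<N$, let $A_j(s)$ be the $j^{\text{th}}$ Taylor coefficient of $(1+u_N(w))^s$ at $w=0$. It is a polynomial in $s,a_1,\dots,a_j$, and $A_0=1$.

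Let $0\le x\le N$. On the complex disc $|w|\le1/\Xi$ we have $|u_N|\le e-2<3/4$, so $|(1+u_N)^s|\le Ce^{\pi|t|/2}$. Cauchy's estimate gives $|A_j(s)|\le Ce^{\pi|t|/2}\Xi^j$. We claim that
\begin{equation}
\Big|(1-f(z))^s-m^s\sum_{j<N}A_j(s)w^{s+j}\Big|\le Ce^{C|t|}m^N(\Xi|w|)^N. \label{taylor2}
\end{equation}
If $\Xi|w|>1$, each term on the left satisfies this bound separately. If $\Xi|w|\le1$, then $|u|\le1/2$, and $(1-f(z))^s=m^sw^s(1+u)^s$ with principal branches. Replacing $u$ by $u_N(w)$ changes $(1+u)^s$ by at most $Ce^{C|t|}\Xi|w|^N$. By the Schwarz lemma, the Taylor remainder of $(1+u_N)^s$ is at most $Ce^{C|t|}(\Xi|w|)^N$. This proves \eqref{taylor2}.

By \ref{A2}, the functions $\tilde c_j(s)=\E[m^sA_j(s)]$ are entire and grow at most polynomially on vertical strips of finite width. Also, $\tilde c_0=\lambda$. Let $T(s)$ be the lower triangular matrix with entries $T_{ij}(s)=\tilde c_{i-j}(s+j)$ for $0\le j\le i<N$. Take expectations in \eqref{taylor2}, with $s+j$ in place of $s$. For $x=1/2$ and $j<N$, we obtain
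\[
\A w^{s+j}=\sum_{i=j}^{N-1}T_{ij}(s)w^{s+i}+O(e^{C|t|}|w|^N).
\]
The diagonal entries of $T(s)$ are $\lambda(s),\dots,\lambda(s+N-1)$. Let $\beta(s)$ be the first column of $\prod_{j=1}^{N-1}(T(s)-\lambda(s+j))$. By the Cayley-Hamilton theorem, $T(s)\beta(s)=\lambda(s)\beta(s)$, which gives the required bound for $\psi_s$. Finally, $\beta_0(1)=\prod_{j=1}^{N-1}(\lambda(1)-\lambda(1+j))$ is real and nonzero.
\end{proof}

\subsection{Results from the literature}

\begin{theorem}[Renewal theorem, Chapter XIII in \cite{F68}]
\label{lit-renewal}
Let $S_j$ be the partial sums of i.i.d. positive integer variables with finite mean $m$, whose support has greatest common divisor one. Then $\sum_{j\ge1}\PP(S_j=k)\to1/m$ as $k\to\infty$.
\end{theorem}

\begin{theorem}[One-dimensional case of the extension theorem in \cite{OT87}]
\label{lit-OT}
There is an absolute constant $C_0$ with the following property. If $v$ is subharmonic on the unit disc and $v(0)>-\infty$, then there is a holomorphic function $g$ on the disc such that $g(0)=1$ and the area integral of $|g|^2e^{-v}$ is at most $C_0e^{-v(0)}$.
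\end{theorem}

\begin{theorem}[Lemma 2 in \cite{BE15}]
\label{lit-BE}
If a real random variable $X$ is centered and log-concave, then $\E[X^3]\le2(\E[X^2])^{3/2}$.
\end{theorem}

\end{document}
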